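# The Gap between Pointwise and Uniform Convergence without Kolmogorov Entropy: Exact Constant for Independent Functional Data and a Stability Criterion for Ergodic Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract:** Uniform convergence theorems for functional data usually assume a bound on Kolmogorov entropy. We study what remains without it. The covariate lies in a separable Banach space. The response is missing at random and depends on the past only through the current covariate. The target is a conditional cumulative distribution value or percentile, Hölder of order $\beta\le1$. We compare the pointwise and uniform minimax risks on the curves having at least $k=o(n)$ observed neighbours within distance $h$, in the worst case over designs and in the regime where bias dominates. For independent data, the ratio of these risks converges to $\iota^\beta$, where $\iota\in[1,3]$ is a geometric index of the norm. For stationary ergodic data, we bound the ratio on both sides and prove that it tends to one if and only if the space is superstable. The limit is $1$ in $L^p$, $1\le p<\infty$, and $3^\beta$ in $C[0,1]$. For one equivalent norm on Hilbert space, it is $1$ for independent data and $3^\beta$ for ergodic data. Superstability also decides whether the noise term of the ordinary kernel estimator, with a kernel such as the quadratic one, vanishes uniformly in the worst ergodic case. In $L^p[0,1]$, for $\ln n\le k\le n^{1-\eta}$, this term has worst-case order $(\ln n/k)^{1/\max(2,p)}$, exactly if $p>2$ and up to a logarithm otherwise.

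**Keywords:** functional data; missing data; ergodic processes; Kolmogorov entropy; minimax risk; stable Banach spaces

**MSC:** 62G20; 62R10; 62M10; 46B07

## 1. Introduction

Nonparametric methods for functional data predict a response by averaging over the observed curves that lie near a given curve [1]. Bandwidth selection, resampling and imputation all evaluate such averages at data-dependent curves, and therefore call for uniform error bounds. Since Ferraty et al. [2], the standard route has been to restrict attention to a set of small Kolmogorov entropy. This route has been followed for nearest neighbours [3], mixed covariates [4] and ergodic processes with missing responses [5]. Lower bounds for functional regression are given in [6,7].

Litimein et al. [8] treat local linear estimators of the conditional distribution function and of its percentiles. They work in the ergodic framework of [9,10], with responses missing at random (MAR). Their stochastic term is $(\ln d_n/(n\psi(h)))^{1/2}$, where $\psi$ is the small ball probability and $\ln d_n$ is the entropy at radius $\ln n/n$. From this they argue that pointwise and uniform convergence really differ in infinite dimension. Their simulations single out the metric as the most influential ingredient.

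An upper bound cannot show that a gap exists, since the entropy might belong to the proof or to the estimator. The entropy hypothesis is also restrictive: condition (H4) of [8] excludes every set whose $\varepsilon$-entropy is at least of order $1/\varepsilon$.

Our objective is to decide when the gap exists for all estimators, once no entropy bound is assumed. The answer depends on the geometry of the norm and on the dependence in the data.

- For independent data, we compute the limiting ratio of the uniform and pointwise minimax risks in every separable Banach space, when bias dominates (Theorem 2).
- For ergodic data in the same regime, there is no gap exactly when the space is superstable, in the sense of Krivine and Maurey [11] and Raynaud [12] (Theorem 3). Dependence alone can turn no gap into the largest possible gap (Theorem 4).
- For the ordinary kernel estimator, the same property decides whether the noise term vanishes uniformly. In $L^p$ we find the exponent of its worst-case rate (Theorems 5 and 6).

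Several tools come from learning theory and model theory. Coding a function by the mistakes of a sequential predictor is due to [13,14]. Its real-valued form, and its use for uniform martingale laws, are due to Rakhlin, Sridharan and Tewari [15]. The halving argument we use for independent data is that of Alon et al. [16]. The passage from trees to orders goes back to Shelah and Hodges [17]. We adapt the proof in [18]; see [19] for real-valued classes and [20] for the link between stability and online learning. Classification by balls with a margin is studied in [21,22], and the threshold $3$ appears in [22]. What we add is the minimax comparison with its lower bounds, inequalities normalized by the local sample size, and the sharp exponent in $L^p$.

Section 2 presents the model and the estimator. Section 3 contains the minimax results, and Section 4 treats the kernel estimator. Sections 5 and 6 give comments and conclusions. Proofs are collected in Section 7.

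## 2. Model and Estimators

### 2.1. The Model and the Two Risks

Let $\mathcal F\ne\{0\}$ be a separable real Banach space. A semi-metric $\|Tx-Tx'\|$ is covered by taking $TX$ as the covariate. We observe $(X_i,B_i,B_iY_i)$, $1\le i\le n$, where $X_i\in\mathcal F$, $Y_i\in\mathbb R$, and $B_i\in\{0,1\}$ indicates that $Y_i$ is observed. Let $\mathcal G_{i-1}$ be generated by $(X_j,Y_j,B_j)_{j<i}$ and $(X_i,B_i)$.

**(H1)** There are distribution functions $F(\cdot|x)$, $x\in\mathcal F$, such that $\mathbb P(Y_i\le y\mid\mathcal G_{i-1})=F(y|X_i)$ for all $i$ and $y$.

This combines MAR with a Markov condition of the kind used in [8]. The target $f$ is one of the following.

- *Cumulative target:* $f(x)=F(y_0|x)$ for a fixed $y_0$.
- *Percentile target:* for fixed $\alpha\in(0,1)$ and $0<\kappa\le\min(\alpha,1-\alpha)$, the value $f(x)\in[-1,1]$ satisfies $F(f(x)+t|x)\ge\alpha+\kappa t$ and $F(f(x)-t|x)\le\alpha-\kappa t$ for $0<t\le1/4$.

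**(H2)** For a fixed $\beta\in(0,1]$ and all $x,x'$, we have $|f(x)-f(x')|\le\|x-x'\|^\beta$.

Let $\mathcal P_{\rm ind}$ and $\mathcal P_{\rm erg}$ consist of all i.i.d. models and all stationary ergodic models, respectively, that satisfy (H1) and (H2). Ergodicity gives no rate at which a ball is visited, so we replace $n\psi(h)$ by its observable counterpart:
$$N_n(x,h)=\sum_{i=1}^nB_i\mathbf 1\{\|X_i-x\|\le h\},\qquad \mathcal C_n=\{x\in\mathcal F:N_n(x,h_n)\ge k_n\}.$$
The pointwise and uniform minimax risks are
$$R_n^{\rm pt}(\mathcal P)=\inf_{\hat f}\sup_{\mathcal P}\sup_{x\in\mathcal F}\mathbb E\big[\mathbf 1\{x\in\mathcal C_n\}|\hat f(x)-f(x)|\big],$$
$$R_n^{\rm un}(\mathcal P)=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\sup_{x\in\mathcal C_n}|\hat f(x)-f(x)|.$$
An empty supremum is zero, and expectations of suprema are outer expectations. The letters $c,C$ denote positive constants that do not depend on $n$, $h$, $x$ or the model.

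### 2.2. Two Indices of the Norm

Let $\rho\ge1$. Points $a_1,\dots,a_m$ are **$\rho$-shattered** if, for each $s\in\{0,1\}^m$, some centre $b_s$ satisfies
$$\|a_l-b_s\|\le1\ \text{ if }s_l=1,\qquad \|a_l-b_s\|\ge\rho\ \text{ if }s_l=0.$$
A **$\rho$-ladder** of length $m$ consists of points $a_1,\dots,a_m,b_1,\dots,b_m$ with
$$\|a_i-b_j\|\le1\ \text{ if }i\le j,\qquad \|a_i-b_j\|\ge\rho\ \text{ if }i>j.$$

**Definition 1.** *The independence index $\iota=\iota(\mathcal F)$ is the supremum of the $\rho$ for which there are $\rho$-shattered sets of every size. The order index $\lambda=\lambda(\mathcal F)$ is the supremum of the $\rho$ for which there are $\rho$-ladders of every length.*

A shattered set gives a ladder. In a ladder, the path $a_2,b_2,a_1,b_1$ shows that $\rho\le3$. Hence
$$1\le\iota\le\lambda\le3.$$

A space is *stable* [11] if $\lim_i\lim_j\|a_i-b_j\|=\lim_j\lim_i\|a_i-b_j\|$ for bounded sequences whenever both sides exist. It is *superstable* [12] if all its ultrapowers are stable. This is the same as $\lambda=1$. Indeed, arbitrarily long $\rho$-ladders give an infinite one in an ultrapower. Conversely, unequal iterated limits in an ultrapower give long ladders there, and these can be copied into $\mathcal F$ with arbitrarily small distortion.

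We also need trees. A **$\rho$-tree** of depth $m$ has nodes $a_w$, indexed by the binary words of length less than $m$, and leaves $b_s$, $s\in\{0,1\}^m$, such that
$$\|a_w-b_s\|\le1\ \text{ if $s$ extends }w1,\qquad \|a_w-b_s\|\ge\rho\ \text{ if $s$ extends }w0.$$
The words "at scale $r$" mean that $1$ and $\rho$ are replaced by $r$ and $\rho r$.

### 2.3. The Corrected-Neighbourhood Estimator

Fix $\rho>1$ and $0<h\le1$, and put $r=(1+1/n)h$. Let $\tilde X_i$ be the first point of a fixed dense sequence within $h/n$ of $X_i$. This rounding only serves to ensure measurability. For $V\subset\mathcal F$, set
$$V^1(z)=\{x\in V:\|x-z\|\le r\},\qquad V^0(z)=\{x\in V:\|x-z\|\ge\rho r\}.$$
We use one of two potentials, both with $\Phi(\emptyset)=-1$.

- The *tree potential* $\Phi(V)$ is the largest depth of a $\rho$-tree at scale $r$ with leaves in $V$.
- The *shattering potential* $\Phi(V)$ is $\log_2$ of the number of sets $A\subset\{1,\dots,n\}$ for which $(\tilde X_i)_{i\in A}$ is $\rho$-shattered at scale $r$ by centres in $V$.

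Given $x$, start with $V=\mathcal F$ and read the data in time order. At time $i$, let $\sigma\in\{0,1\}$ maximize $\Phi(V^\sigma(\tilde X_i))$, with ties resolved as $0$. If $x\in V^{1-\sigma}(\tilde X_i)$, make a *correction*: put $w_i=1-\sigma$ and replace $V$ by $V^{1-\sigma}(\tilde X_i)$. Otherwise put $w_i=\sigma$ and keep $V$. The point $x$ always remains in $V$, and
$$\mathbf 1\{\|X_i-x\|\le h\}\le w_i\le\mathbf 1\{\|X_i-x\|\le(1+2/n)\rho h\}.\tag{1}$$
With $0/0=0$, define
$$\hat F(y|x)=\frac{\sum_iB_iw_i\mathbf 1\{Y_i\le y\}}{\sum_iB_iw_i}.$$
For the cumulative target, $\hat f(x)=\hat F(y_0|x)$. For the percentile target, $\hat f(x)$ is the first point of the grid $\{j/n:|j|\le2n\}$ at which $\hat F(\cdot|x)\ge\alpha$, or $2$ if there is none.

## 3. Uniform Convergence Rate

All results of this section hold for both targets. The first is a bound over the whole space. Its first part does not even require stationarity.

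**Theorem 1.** *Assume (H1) and (H2). Let $\rho>\min(\lambda^2,3)$ and use the tree potential. For $n\ge3$, with probability at least $1-n^{-2}$,*
$$|\hat f(x)-f(x)|\le(\rho h)^\beta+C\sqrt{\frac{\ln n}{N_n(x,h)}}\qquad\text{for all }x\in\mathcal F.$$
*For i.i.d. data and any $\rho>\iota$, the shattering potential gives the same bound with $(\ln n)^2$ in place of $\ln n$.*

The next two theorems show when the enlargement of the radius is unavoidable. They concern the regime in which bias dominates:

**(H3)** $h_n\to0$, $\ k_n/n\to0$ and $k_nh_n^{2\beta}/(\ln n)^2\to\infty$.

**Theorem 2.** *Under (H3), $R_n^{\rm pt}(\mathcal P_{\rm ind})\sim R_n^{\rm pt}(\mathcal P_{\rm erg})\sim h_n^\beta$, and*
$$\Gamma_n^{\rm ind}:=\frac{R_n^{\rm un}(\mathcal P_{\rm ind})}{R_n^{\rm pt}(\mathcal P_{\rm ind})}\longrightarrow\iota(\mathcal F)^\beta.$$

**Theorem 3.** *Under (H3), the ratio $\Gamma_n^{\rm erg}=R_n^{\rm un}(\mathcal P_{\rm erg})/R_n^{\rm pt}(\mathcal P_{\rm erg})$ satisfies*
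$$\max\Big\{\iota^\beta,\frac{1+\lambda^\beta}2\Big\}\le\liminf_n\Gamma_n^{\rm erg}\le\limsup_n\Gamma_n^{\rm erg}\le\min(\lambda^2,3)^\beta.$$
*In particular, $\Gamma_n^{\rm erg}\to1$ if and only if $\mathcal F$ is superstable.*

We now evaluate the gap in specific spaces.

**Theorem 4.** *Assume (H3).*

*(a) In every separable closed subspace of an $L^p$ space, $1\le p<\infty$, both ratios tend to $1$.*

*(b) In $C[0,1]$, both ratios tend to $3^\beta$.*

*(c) In the Schatten class $S_p$, $1\le p<\infty$, we have $\iota\ge2^{|1/2-1/p|}$. Thus there is a gap for every $p\ne2$, even for independent data.*

*(d) There is an equivalent norm on $\ell^2$ for which $\Gamma_n^{\rm ind}\to1$ and $\Gamma_n^{\rm erg}\to3^\beta$.*

The proofs are given in Section 7.

## 4. The Ordinary Kernel Estimator

We turn to the cumulative target and the usual kernel weights.

**(H4)** The kernel $K$ is Lipschitz on $[0,\infty)$, vanishes on $[1,\infty)$, and satisfies $K(u)\ge c_K(1-u)$ on $[0,1]$ for some $c_K>0$.

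The quadratic kernel used in the simulations of [8] qualifies. Write $K_i=B_iK(\|X_i-x\|/h)$ and
$$D_n=\sum_iK_i,\qquad \tilde f(x)=\frac1{D_n}\sum_iK_i\mathbf 1\{Y_i\le y_0\},\qquad \Delta_n(x,h)=\sum_iK_i\big(\mathbf 1\{Y_i\le y_0\}-f(X_i)\big).$$
Under (H2), whenever $D_n>0$,
$$|\tilde f(x)-f(x)|\le h^\beta+\frac{N_n}{D_n}\cdot\frac{|\Delta_n|}{N_n}.$$
The factor $N_n/D_n$ is observable, so the quantity to control is the noise term $|\Delta_n|/N_n$.

**Theorem 5.** *Assume (H4), $e^{-n}\le h_n\le1$, $k_n/\ln n\to\infty$ and $k_n/n\to0$. Then*
$$\sup_{\mathcal P_{\rm erg}}\mathbb E\sup_{x\in\mathcal C_n}\frac{|\Delta_n(x,h_n)|}{N_n(x,h_n)}\longrightarrow0$$
*if and only if $\mathcal F$ is superstable. If it is not, there is a sequence of ergodic models with $f\equiv1/2$ under which, with probability tending to one, some $x\in\mathcal C_n$ has $N_n/D_n\le C$ and $\tilde f(x)=1$.*

**Theorem 6.** *Assume (H4). Let $1\le p<\infty$ and $\bar p=\max(2,p)$.*

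*(a) Let $\mathcal F$ be a separable closed subspace of an $L^p$ space, and assume (H1). For $n\ge3$, with probability at least $1-n^{-2}$, the following holds for all $x\in\mathcal F$ and $h\in[e^{-n},1]$ such that $N=N_n(x,h)\ge\ln n$:*
$$\frac{|\Delta_n(x,h)|}{N}\le C\begin{cases}(\ln n/N)^{1/p},&p>2,\\ (\ln n/N)^{1/2}\ln(eN/\ln n),&p\le2.\end{cases}$$

*(b) Let $\mathcal F=L^p[0,1]$, $h_n>0$ and $\ln n\le k_n\le n^{1-\eta}$, with $\eta\in(0,1/2]$ fixed. There is a sequence of i.i.d. models with $f\equiv1/2$ under which, with probability tending to one, some $x$ satisfies*
$$k_n\le N_n(x,h_n)\le5k_n,\qquad \frac{N_n}{D_n}\le C,\qquad \frac{|\Delta_n(x,h_n)|}{N_n}\ge c\Big(\frac{\ln n}{k_n}\Big)^{1/\bar p}.$$

These proofs are also deferred to Section 7.

## 5. Discussion and Comments

- *Role of the entropy:* Theorem 1 gives the order $h^\beta+(\ln n/N_n)^{1/2}$ in every space, with no entropy term. Without an entropy bound, what can be lost is the leading constant of the best estimator, and the rate or even the consistency of the kernel estimator.

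- *Why a constant matters:* Neighbourhood radii in infinite dimension typically decrease like $(\ln n)^{-1/\gamma}$. At that speed, recovering a factor $3$ in the radius requires replacing $n$ by $n^{3^\gamma}$.

- *Choice of the metric:* The three functional examples in Section 6 of [8] use the supremum norm, a Hilbertian Sobolev norm and the $L^1$ norm. The first of these norms has the largest possible worst-case gap, and the other two have none. By Theorem 4(d), equivalent norms can behave in opposite ways.

- *Local linear weights:* The proof of Theorem 6(a) does not use the lower bound on $K$. It therefore applies to $uK(u)$, which gives the second noise sum of a local linear fit whose locating function is the distance.

- *Scope of the lower bounds:* The least favourable designs depend on $n$. We do not claim a gap for a fixed Gaussian design or on a fixed set of small entropy.

## 6. Concluding Remarks

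In the regime (H3), the worst-case gap between pointwise and uniform estimation equals $\iota^\beta$ for independent data. For ergodic data, it disappears exactly in superstable spaces. Three questions remain open. Theorem 3 only brackets the ergodic constant in a general space that is not superstable. We do not know whether the logarithm in Theorem 6(a) is needed for $p\le2$. Finally, we have not given an efficient way to compute the corrected-neighbourhood estimator.

## 7. Proofs

### 7.1. Proofs of the Main Theorems

A *subtree* of depth $0$ is a leaf. A subtree of depth $m+1$ is a node $w$ together with a subtree of depth $m$ in the branch starting at $w0$ and another in the branch starting at $w1$. A subtree of a $\rho$-tree is again a $\rho$-tree.

**Proof of Theorem 1.** We use two lemmas.

**Lemma 1.** *Let $\xi_i$ be martingale differences with $|\xi_i|\le1$. Let $w_i$ be predictable with $|w_i|\le b$, and let $m$ count the nonzero $w_i$, $i\le n$. Then*
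$$\mathbb P\Big(\Big|\sum_{i\le n}w_i\xi_i\Big|>b\sqrt{2m\Lambda}\Big)\le2ne^{-\Lambda}.$$

**Lemma 2.** *(a) A $\rho$-ladder of length $2^m$ contains a $\rho$-tree of depth $m$, with nodes among the $a_i$ and leaves among the $b_j$.*

*(b) Colour the nodes of a tree of depth $m$. If $m_c$ is the largest depth of a subtree whose nodes all have colour $c$, then $\sum_cm_c\ge m$.*

*(c) If $\rho>\min(\lambda^2,3)$, the depths of $\rho$-trees are bounded.*

For nonempty $V$ and $z=\tilde X_i$, both potentials satisfy
$$\min\{\Phi(V^0(z)),\Phi(V^1(z))\}\le\Phi(V)-1.\tag{2}$$
This is clear if one part is empty. For the tree potential, two trees of equal depth with leaves in the two parts can be joined under the root $z$. For the shattering potential, a set shattered from either part does not contain $i$. If it is shattered from both, its union with $\{i\}$ is shattered from $V$. Hence $2^{\Phi(V)}\ge2^{\Phi(V^0(z))}+2^{\Phi(V^1(z))}$, which gives (2).

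We have $\Phi(\mathcal F)\le\Phi_0$ for a deterministic $\Phi_0$. For the tree potential, $\Phi_0=C$ by Lemma 2(c). For the shattering potential, $\Phi_0=C\ln n$, because shattered sets have bounded size when $\rho>\iota$. By (2), each $x$ causes at most $\Phi_0$ corrections.

The weights can be rebuilt from the correction times, without knowing $x$. For each deterministic set of at most $\Phi_0$ times, run the procedure with corrections forced at exactly those times. This gives at most $(n+1)^{\Phi_0}$ weight sequences, and they include the sequence of every $x$.

With the tree potential, the $i$th weight of each such sequence is a function of $\tilde X_1,\dots,\tilde X_i$, so it is $\mathcal G_{i-1}$-measurable. With the shattering potential, it is a function of all the covariates. In that case the data are i.i.d., and we condition on all the $(X_i,B_i)$.

Apply Lemma 1 to the weights $B_iw_i$ and to $\xi_i=\mathbf 1\{Y_i\le y\}-F(y|X_i)$. Take a union bound over the sequences and over $y$ in the grid or equal to $y_0$, with $\Lambda=C(1+\Phi_0)\ln n$. By (1), with probability at least $1-n^{-2}$, for all $x$ and all these $y$,
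$$\Big|\hat F(y|x)-\frac{\sum_iB_iw_iF(y|X_i)}{\sum_iB_iw_i}\Big|\le e(x):=\sqrt{\frac{2\Lambda}{N_n(x,h)}}.\tag{3}$$
Moreover, $w_i=1$ implies $|f(X_i)-f(x)|\le b_0:=(\rho h)^\beta+C/n$. This settles the cumulative target.

For the percentile target, put $t=2e(x)/\kappa$. The error never exceeds $3$, so we may assume $t\le1/4$. By (3), $\hat F(y|x)>\alpha$ at grid points $y\ge f(x)+b_0+t$, and $\hat F(y|x)<\alpha$ at grid points $y\le f(x)-b_0-t$. The error is thus at most $b_0+t+1/n$. □

**Proof of Theorems 2 and 3.** Write $h=h_n$. The uniform upper bounds follow from Theorem 1 and (H3), on letting $\rho$ decrease to $\iota$ or to $\min(\lambda^2,3)$. For a fixed $x$, the weights $\mathbf 1\{\|X_i-x\|\le h\}$ are themselves predictable. The same argument then bounds both pointwise risks by $(1+o(1))h^\beta$.

For the lower bounds, it suffices to take $B_i\equiv1$ and binary responses $Z_i$ with conditional mean $g(X_i)$, where $g:\mathcal F\to[1/4,3/4]$ satisfies (H2). Such a model is converted as follows, using independent randomization.

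- For the cumulative target, set $Y=y_0+(1-2Z)U$, where $U$ has a fixed smooth density on $(0,1)$. Then $f=g$.
- For the percentile target, put $\gamma=\min(\alpha,1-\alpha)$. With respective probabilities $\gamma$, $\gamma$, $\alpha-\gamma$ and $1-\alpha-\gamma$, let $Y$ be uniform on $[-1/2,1/2]$, equal to $1-2Z$, equal to $-1$, or equal to $1$. Then $F(y|x)=\alpha+\gamma(y-1/2+g(x))$ for $|y|\le1/2$, so $f=1/2-g$.

In both cases, an estimator of $f$ gives a randomized estimator of $g$ with the same loss.

Take $X_i\equiv0$ and $g_\pm(x)=1/2\pm\min(\|x\|^\beta,1/4)$. The two models have the same law of the data. For large $n$, a point of norm $h$ lies in $\mathcal C_n$, and $g_+-g_-=2h^\beta$ there. All four risks are therefore at least $h^\beta$. This proves the pointwise assertions, and the lower bounds when the relevant index is $1$.

Call a shattered set, ladder or tree *$\delta$-tight* if every distance between one of its points $a$ and one of its points $b$ is at least $1-\delta$. Call a $\rho$-tree *separated* if $\|a_w-b_s\|\ge\rho$ whenever $s$ does not extend $w1$.

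**Lemma 3.** *Let $\delta\in(0,1)$. If $1<\rho<\iota$, there are $\delta$-tight $\rho$-shattered sets of every size. If $1<\rho<\lambda$, there are $\delta$-tight $\rho$-ladders of every length.*

**Lemma 4.** *Assume (H3), $\rho>1$ and $\delta\in(0,1)$.*

*(a) If there are $\delta$-tight $\rho$-shattered sets of every size, then $\liminf R_n^{\rm un}(\mathcal P_{\rm ind})/h_n^\beta\ge\rho^\beta-\delta$.*

*(b) If there are $\delta$-tight $\rho$-trees of every depth, then $\liminf R_n^{\rm un}(\mathcal P_{\rm erg})/h_n^\beta\ge(1+\rho^\beta)/2-\delta$.*

*(c) If these trees are also separated, the bound in (b) improves to $\rho^\beta-\delta$.*

Combine these lemmas with Lemma 2(a). Let $\delta\downarrow0$, and let $\rho\uparrow\iota$ or $\rho\uparrow\lambda$. Since $\mathcal P_{\rm ind}\subset\mathcal P_{\rm erg}$, both theorems follow. □

The remaining proofs use a real-valued version of trees. An *$\varepsilon$-split tree* has a threshold $t_w\in[\varepsilon,1]$ at each node, and
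$$\|a_w-b_s\|\le t_w-\varepsilon\ \text{ if $s$ extends }w1,\qquad \|a_w-b_s\|\ge t_w\ \text{ if $s$ extends }w0.$$
Let $M(\varepsilon)$ be the supremum of the depths of such trees.

**Lemma 5.** *In a subspace of $L^p$, $1\le p<\infty$, we have $M(\varepsilon)\le C_p\varepsilon^{-\bar p}$ for $0<\varepsilon\le1$.*

**Proof of Theorem 4.** (a) A $\rho$-tree multiplied by $1/\rho$ is a $(1-1/\rho)$-split tree. Lemmas 5 and 2(a) therefore give $\lambda=1$, in agreement with [11].

(b) Join $a_l$ to $b_s$ when $s_l=1$, for nonzero $s\in\{0,1\}^m$. In this graph, the distance from $a_l$ to $b_s$ is $1$ if $s_l=1$ and $3$ otherwise. Every finite metric space embeds isometrically in $C[0,1]$. Adding a distant centre for $s=0$ shows that $\iota=3$.

(c) We use commuting and anticommuting matrices, as in the proof of instability of matrix algebras [23]. Let
$$P=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Q=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
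On $(\mathbb R^2)^{\otimes m}$, let $a_l$ act as $P$ on the $l$th factor, and let $b_s=\bigotimes_lQ^{s_l}$. If $s_l=1$, then $(a_l-b_s)^2=2I$. If $s_l=0$, then $(a_l-b_s)^2=2I-2a_lb_s$ has the eigenvalues $0$ and $4$ with equal multiplicity. The two distances are $2^{m/p}2^{1/2}$ and $2^{m/p}2^{1-1/p}$. Rescale, and exchange the labels $0$ and $1$ if $p<2$.

(d) Index the coordinates of $\ell^2$ by a symbol $*$, the proper dyadic subintervals $I$ of $[0,1)$, and the rationals $t\in[0,1)$. Put
$$q_1(z)=\frac{\|z\|_2}{\sqrt3},\qquad q_2(z)=\sup_{(I,t):\,t\notin I}|z_*+2z_I-2z_t|,\qquad \|z\|=\max\{q_1(z),q_2(z)\}.\tag{4}$$
Since $q_2\le3\|\cdot\|_2$, this norm is equivalent to the usual one.

Let $a_I=e_I$ and $b_t=e_*+e_t$. At $a_I-b_t$, the functional indexed by $(I',t')$ takes the value $-1+2\cdot\mathbf 1\{I'=I\}+2\cdot\mathbf 1\{t'=t\}$. Hence $\|a_I-b_t\|$ equals $1$ if $t\in I$ and $3$ otherwise.

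Assign to a node $w$ the dyadic interval with address $w1$, and to a leaf $s$ the midpoint of the interval with address $s$. This gives separated $3$-trees of every depth, which are $\delta$-tight for every $\delta$. Lemma 4(c) and Theorem 3 give $\Gamma_n^{\rm erg}\to3^\beta$. The other limit follows from Theorem 2 and the next lemma.

**Lemma 6.** *The norm (4) has $\iota=1$.* □

**Proof of Theorem 5.** We use the following localized form of the sequential chaining bound of [15].

**Lemma 7.** *Assume (H1), and let $K$ be Lipschitz and vanish on $[1,\infty)$. Suppose that $M(\varepsilon)<\infty$ for all $\varepsilon$. For $n\ge3$, with probability at least $1-n^{-2}$, for all $x\in\mathcal F$, $h\in[e^{-n},1]$ and integers $0\le J\le\log_2n$,*
$$|\Delta_n(x,h)|\le C\Big(2^{-J}N+\sqrt{N\ln n}\,\sum_{j=1}^J2^{-j}\sqrt{1+M(2^{-j})}\Big),\qquad N=N_n(x,h).$$

Suppose that $\lambda=1$. Colour each node of an $\varepsilon$-split tree by $c=\lfloor2t_w/\varepsilon\rfloor\in[2,2/\varepsilon]$. A subtree of colour $c$ is a $c/(c-1)$-tree at scale $(c-1)\varepsilon/2$. By Lemma 2(b,c), $M(\varepsilon)<\infty$. Apply Lemma 7, and let first $n$ and then $J$ tend to infinity.

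Suppose that $\lambda>1$, and fix $\rho\in(1,\lambda)$. Take a $\rho$-tree of depth $n^3$ at scale $h_n/\sqrt\rho$. Let the covariate descend it repeatedly from the root, with a uniform initial phase. At the node $w$, draw a fair binary response $Z$ and move to $wZ$. This is a function of a stationary irreducible finite Markov chain, so it is ergodic. It satisfies (H1) with $f\equiv1/2$.

With probability tending to one, the sample lies within one descent and contains at least $k_n$ responses $Z_i=1$. Let $x$ be the leaf ending that descent. Its neighbours within $h_n$ are exactly the observations with $Z_i=1$, and each has weight at least $c_K(1-\rho^{-1/2})$. Thus $x\in\mathcal C_n$, $\tilde f(x)=1$, $N_n/D_n\le C$ and $\Delta_n=D_n/2$. □

**Proof of Theorem 6.** (a) Insert Lemma 5 into Lemma 7, with $J=\lfloor\bar p^{-1}\log_2(N/\ln n)\rfloor$.

(b) The space $L^p[0,1]$ contains $\ell^{\bar p}$ isometrically, through disjoint supports if $p\ge2$ and Gaussian variables if $p<2$. So we work in $\ell^p$ with $p\ge2$. Put
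$$k=k_n,\qquad \ell=\lfloor(\eta/4)\ln n\rfloor,\qquad m=\lceil k/\ell\rceil,\qquad t=\tfrac12m^{-1/p}.$$
By rescaling the design, we may assume that $h^p=1+2^{-p}-t/2$. Give mass $2k/n$ to the origin, mass $\ell/n$ to each unit vector $e_j$ with $j\le n/(2\ell)$, and the remaining mass to $3e_1$. Let the responses be independent fair bits, all observed.

Call $j$ *good* if $e_j$ is sampled exactly $\ell$ times, always with response $1$. This has probability
$$\binom n\ell(\ell/n)^\ell(1-\ell/n)^{n-\ell}2^{-\ell}\ge e^{-2\ell}\ge n^{-\eta/2}.$$
The number of good indices has mean at least $cn^{1-\eta/2}/\ln n$. Changing one observation changes this number by at most $2$, so its variance is at most $2n$ by the Efron–Stein inequality. Hence, with probability tending to one, there is a set $A$ of $m$ good indices, and the origin is sampled between $k$ and $3k$ times.

Take $x=t\sum_{j\in A}e_j$, so that $\|x\|=1/2\le0.6h$. For $j\notin A$, we have $\|x-e_j\|^p=1+2^{-p}>h^p$. For $j\in A$, we have $\|x-e_j\|^p\le h^p-t/2$, so $\|x-e_j\|/h\le1-t/(4p)$. It follows that $k\le N_n\le5k$ and $D_n\ge ck$.

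The good indices contribute at least $ctm\ell\ge ck(\ell/k)^{1/p}$ to $\Delta_n$. The origin contributes $O_{\mathbb P}(\sqrt k)$. This is negligible, because $k(\ell/k)^{1/p}\ge\sqrt{k\ell}$ and $\ell\to\infty$. □

### 7.2. Proofs of the Technical Lemmas

**Proof of Lemma 1.** By Hoeffding's lemma and successive conditioning, $\exp(t\sum_iw_i\xi_i-t^2b^2m/2)$ has mean at most one for every real $t$. For each $m_0\in\{1,\dots,n\}$, apply Markov's inequality on the event $\{m=m_0\}$ with $t=\pm b^{-1}\sqrt{2\Lambda/m_0}$. Then sum the bounds. □

**Proof of Lemma 2.** (a) Take $b_1,\dots,b_{2^m}$ as the leaves, in lexicographic order. If $b_i$ is the first leaf extending $w1$, place $a_i$ at the node $w$.

(b) Use induction on $m$. Each half of the tree has a vector $(m_c)_c$ with sum at least $m-1$. If the two vectors differ, their coordinatewise maximum has sum at least $m$. If they agree, the root adds one to the entry of its own colour.

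(c) Suppose that the depth is at least $2$. Let $b$ and $b'$ be leaves extending $11$ and $10$. The path from the node $a_1$ through $b$ and the root to $b'$ shows that $\rho\le3$. It remains to treat $\sqrt\rho>\lambda$.

At step $i$, choose a leaf $b^i$ of the current tree. Colour a node *close* if it is within $\sqrt\rho$ of $b^i$, and *distant* otherwise. By (b), there is a monochromatic subtree of at least half the depth. Let $a^i$ be its root. Continue with its $0$-half if the colour is close, and with its $1$-half otherwise.

A sufficiently deep tree allows $2m$ steps, and $m$ of them have the same colour. Among close steps,
$$\|a^j-b^i\|\le\sqrt\rho\quad(i\le j),\qquad \|a^i-b^j\|\ge\rho\quad(i<j).$$
Reversing the order and rescaling gives a $\sqrt\rho$-ladder of length $m$. Among distant steps,
$$\|a^j-b^i\|>\sqrt\rho\quad(i\le j),\qquad \|a^i-b^j\|\le1\quad(i<j).$$
Shifting the $b$'s by one gives a $\sqrt\rho$-ladder of length $m-1$. Since $\sqrt\rho>\lambda$, the number $m$ is bounded, and so is the depth. □

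**Proof of Lemma 3.** Partition $[0,1]$ into $q$ intervals of length at most $\delta/3$. We first arrange that all distances required to be at most $1$ fall in one interval.

For a long ladder, colour each pair $i<j$ by the interval containing $\|a_i-b_j\|$. Ramsey's theorem gives a long homogeneous sequence $i_1<i_2<\cdots$. Keep the points $a_{i_{2l-1}}$ and $b_{i_{2l}}$.

For a large shattered set, index the centres by subsets. Colour each set $S=\{i_1<\dots<i_{qm}\}$ by the list of intervals containing the distances $\|a_{i_l}-b_S\|$. Ramsey's theorem gives an arbitrarily large index set $H$ on which this list is constant. One interval occurs at $m$ positions $l_1<\dots<l_m$ of the list.

Choose $j_1<\dots<j_m$ in $H$, with more than $qm$ elements of $H$ before, between and after them. For each $A\subset\{1,\dots,m\}$, there is then a set $S\subset H$ of size $qm$ whose $l_c$th element is $j_c$ for $c\in A$, and which omits $j_c$ for $c\notin A$. These centres $b_S$ shatter $a_{j_1},\dots,a_{j_m}$ in the required way.

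In both cases, the small distances now lie in $[t-\delta/3,t]$ for some $t\le1$. We may assume that the size is at least $2$. The triangle inequality then gives $\rho\le3t$, so $t>1/3$. Divide all points by $t$. □

**Proof of Lemma 4.** We construct two priors. Under the first, the neighbours of one centre truly have raised means. Under the second, they have the same appearance only because the centre is selected using the noise.

Take a configuration of size or depth $m=n^3$, and multiply it by $h=h_n$. Work with the metric $\mathsf d(x,x')=\|x-x'\|^\beta$, and put $r=h^\beta$ and $R=\rho^\beta$. Let $R'=1$ in case (b), and $R'=R$ in cases (a) and (c). Fix $\theta\in(0,1/3)$, and set
$$u=(R-1)r,\qquad v=(R'-1)r,\qquad c_0=\tfrac12+\theta(u+3v).$$

Call the shattered points, or the nodes, *sites*. A word $s\in\{0,1\}^m$ has $m$ sites. Its $l$th site is $a_l$ in case (a), and the node with address $s_1\cdots s_{l-1}$ otherwise. This site is *near* for $s$ if $s_l=1$, and *far* if $s_l=0$.

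In cases (a) and (c), distinct sites are at $\mathsf d$-distance at least $v$. Indeed, there is a word for which exactly one of them is near, and the other is then at distance at least $Rr$ from its centre. For nodes where one is an ancestor of the other, take a word that passes through both and turns differently at them. For unrelated nodes, take any word for which the first is near.

*The prior $+$.* Draw $S_1,\dots,S_m$ independently from the Bernoulli$(\theta)$ law. Define
$$g_+=\begin{cases}1/2&\text{at the far sites of }S,\\ 1/2+u&\text{at the near sites of }S,\\ 1/2+(R-\delta)r&\text{at }b_S.\end{cases}$$
This function is $1$-Lipschitz for $\mathsf d$. Near and far sites are at least $u$ apart, by the triangle inequality. The centre is at least $Rr$ from far sites and, by tightness, at least $(1-\delta)r$ from near sites.

A *pass* visits the sites of $S$ in order and draws independent responses $Z_l$ with mean $g_+$. After averaging over the prior, the pairs $(S_l,Z_l)$ of one pass are i.i.d., with
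$$\mathbb P(S_l=1,Z_l=z)=\theta\pi(z),\qquad \mathbb P(Z_l=1)=\tfrac12+\theta u,\tag{5}$$
where $\pi$ is the Bernoulli$(1/2+u)$ law.

*The prior $-$.* Mark each site independently with probability $3\theta$. Call $s$ *admissible* if all its near sites are marked. Define
$$g_-=\begin{cases}c_0&\text{at unmarked sites},\\ c_0-v&\text{at marked sites},\\ c_0-(R'-\delta)r&\text{at every }b_s\text{ with $s$ admissible}.\end{cases}$$
This function is also $1$-Lipschitz. Pairs of sites were treated above, and $v=0$ in case (b). An admissible centre differs in value from a marked site by $(1-\delta)r$, which tightness allows. It differs from an unmarked site by $(R'-\delta)r$. This is allowed by tightness in case (b), and because the distance is at least $Rr$ in the other cases.

For large $n$, all prescribed values lie in $[1/4,3/4]$. Extend $g_\pm$ to $\mathcal F$ by McShane's theorem, and truncate to this interval.

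Under the prior $-$, a pass builds its word step by step. At the $l$th site, draw $Z_l$ with mean $g_-$. If the site is unmarked, put $S_l=0$. If it is marked, put $S_l=1$ with probability $\pi(Z_l)/(3\pi'(Z_l))\le1$, where $\pi'$ is the Bernoulli$(c_0-v)$ law. The resulting word is admissible.

A pass never repeats a site, so each mark it meets is independent of the earlier steps. After averaging over the marks,
$$\mathbb P(S_l=1,Z_l=z\mid\text{past})=\theta\pi(z),\qquad \mathbb P(Z_l=1\mid\text{past})=c_0-3\theta v=\tfrac12+\theta u.$$
Comparing with (5), we see that $(S_l,Z_l)_{l\le m}$ has the same law under both priors.

*The samples.* In case (a), draw the $X_i$ independently and uniformly from the sites. Use $Z_l$ at the first visit to $a_l$, and fresh responses at later visits. Given the parameter, this is an i.i.d. model. With probability at least $1-1/n$, no site is repeated.

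In cases (b) and (c), concatenate passes that are independent given the parameter, with a uniform initial phase. Given the parameter, this is a function of a stationary irreducible finite Markov chain, and (H1) holds. With probability at least $1-1/n$, the sample lies within one pass.

In each case, the favourable event depends only on the sampled indices or on the phase. On it, the data and $b_S$ have the same joint law under the two priors. The number of sampled near sites is then Binomial$(n,\theta)$. Since $k_n=o(n)$, we have $b_S\in\mathcal C_n$ with probability tending to one.

Finally, $g_+(b_S)$ and $g_-(b_S)$ are deterministic, and their difference is
$$G=(R+R'-2\delta)r-\theta(u+3v).$$
For any estimator, possibly randomized, the triangle inequality at $b_S$ shows that the two Bayes risks sum to at least $(1-o(1))G$. The minimax risk is at least half of this sum. Divide by $r$, let $n\to\infty$, and then let $\theta\downarrow0$. □

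**Proof of Lemma 5.** *Step 1: a factorization.* We claim that
$$\|z-x\|^p=\|z\|^p+\|x\|^p+\sum_j\langle A_j(z),B_j(x)\rangle,\tag{6}$$
with at most three terms. Here $A_j$ takes values in a space $L^{r_j}$ with $\bar p/(\bar p-1)\le r_j<\infty$, and $B_j$ takes values in its dual. Both maps are bounded on bounded sets.

For $p=2$, expand the square. For $p<2$, use Schoenberg's identity [24],
$$|u-s|^p=c_p\int_{\mathbb R}\big|(e^{iuv}-1)-(e^{isv}-1)\big|^2|v|^{-1-p}\,dv,$$
at $u=z(\omega)$ and $s=x(\omega)$. Integrating over $\omega$ and expanding the square gives (6) with $r_j=2$.

For $p>2$, put $\phi(u,v)=p(p-1)(|u-v|^{p-2}-|v|^{p-2})$. Taylor's formula gives
$$|u-s|^p-|u|^p-|s|^p=-p|u|^{p-2}us+\int_{I_s}|s-v|\,\phi(u,v)\,dv,$$
where $I_s$ is the interval between $0$ and $s$. The first term yields a pairing of $L^{p/(p-1)}$ with $L^p$.

Split $\phi=\phi_1+\phi_2$, with $\phi_1$ supported on $|v|\le2|u|$ and $\phi_2$ on its complement. Then $|\phi_1|\le C|u|^{p-2}$ and $|\phi_2|\le C|u||v|^{p-3}$. Let $\tau_1=3/2$, $\tau_2=p-1/2$ and $r_j=p/(p-\tau_j)$. Define
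$$A_j(u,v)=|v|^{2-\tau_j}\phi_j(u,v),\qquad B_j(s,v)=|s-v|\,|v|^{\tau_j-1}\mathbf 1_{I_s}(v).$$
The Taylor remainder equals $\sum_j\int A_jB_j\,dv/|v|$. Direct integration gives
$$\int|A_j(u,v)|^{r_j}\frac{dv}{|v|}\le C|u|^p,\qquad \int|B_j(s,v)|^{p/\tau_j}\frac{dv}{|v|}\le C|s|^p.$$
The exponents $r_j$ and $p/\tau_j$ are conjugate, and $r_j>p/(p-1)$. Integrating over $\omega$ proves (6).

*Step 2: a martingale bound.* Let $\zeta_l$ be independent uniform signs. Let $z_l$ be predictable with $\|z_l\|\le2$, and let $b$ be any function of the signs with $\|b\|\le1$. Burkholder's square function inequality [25] and Fubini's theorem give
$$\mathbb E\Big\|\sum_{l\le m}\zeta_lA_j(z_l)\Big\|_{r_j}\le Cm^{1/\min(2,r_j)}\le Cm^{1-1/\bar p}.$$
Also $\mathbb E\sum_l\zeta_l\|z_l\|^p=0$ and $\mathbb E\sum_l\zeta_l\|b\|^p\le\sqrt m$. By (6),
$$\mathbb E\sum_{l\le m}\zeta_l\|z_l-b\|^p\le Cm^{1-1/\bar p}.\tag{7}$$

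*Step 3: the depth.* Colour each node of an $\varepsilon$-split tree by the integer $c\ge0$ with $2^{-c-1}<t_w\le2^{-c}$. Take a subtree of colour $c$ and depth $m+1$, and multiply it by $2^c$. Its thresholds now lie in $(1/2,1]$, and its margin is $\varepsilon'=2^c\varepsilon\le1$.

Translate its root to the origin and keep only its $1$-half. The leaves then have norm at most $1$. Each node is within $1$ of a leaf, so it has norm at most $2$.

Follow a uniform random path, with $\zeta_l=1$ for a $0$-turn and $\zeta_l=-1$ for a $1$-turn. Let $z_l$ and $t_l$ be the nodes and thresholds met, and let $b$ be the final leaf. The midpoint $\mu_l$ of $t_l^p$ and $(t_l-\varepsilon')^p$ is predictable, and
$$\zeta_l(\|z_l-b\|^p-\mu_l)\ge\tfrac12t_l^{p-1}\varepsilon'\ge2^{-p}\varepsilon'.$$
Sum, take expectations and use (7). This gives $m+1\le C(2^c\varepsilon)^{-\bar p}$. By Lemma 2(b), summing over $c$ completes the proof. □

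**Proof of Lemma 6.** Suppose that, for some $\rho>1$, there are $\rho$-shattered sets $a_1,\dots,a_m$ with $m$ arbitrarily large. Translate the centre $b_{1\cdots1}$ to the origin and discard $s=0$. All the remaining points have Euclidean norm at most $2\sqrt3$.

Fix $0<\varepsilon<(\rho-1)/20$. Round every coordinate towards zero to a multiple of $\varepsilon$, obtaining $\tilde a_l$ and $\tilde b_s$. Each rounded vector has at most $12/\varepsilon^2$ nonzero coordinates. Rounding changes $q_2(a_l-b_s)$ by at most $10\varepsilon$.

For finitely supported $z$, the number $q_2(z)$ is determined by the kinds and values of the nonzero coordinates and by the relations $t\in I$ among them. This is because every $I$, and every $t$, has infinitely many partners with $t\notin I$.

Let $\Sigma$ be the union of the supports of the $\tilde a_l$, so that $|\Sigma|\le12m/\varepsilon^2$. A point or an interval has only polynomially many, in $m$, possible patterns of equality and incidence with $\Sigma$. The size of the support of $\tilde b_s$, its values and its internal incidences have boundedly many possibilities. Hence the vector $(q_2(\tilde a_l-\tilde b_s))_{l\le m}$ takes at most $Cm^C$ values as $s$ varies, with $C$ depending only on $\varepsilon$.

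Some family $\mathcal S$ of at least $(2^m-1)/(Cm^C)$ words shares one value. By the Sauer–Shelah lemma, $\mathcal S$ realizes every pattern on a set of indices $A$, where $|A|\to\infty$ as $m\to\infty$.

For $l\in A$, some $s\in\mathcal S$ has $s_l=1$, and so $q_2(a_l-b_s)\le1$. Therefore $q_2(a_l-b_{s'})\le1+20\varepsilon<\rho$ for every $s'\in\mathcal S$. When $s'_l=0$, the inequality $\|a_l-b_{s'}\|\ge\rho$ must thus come from $q_1$. So $(a_l)_{l\in A}$ is $\rho$-shattered for the Hilbert norm $q_1$. This is impossible for large $m$, because Lemmas 5 and 2(a) give $\iota=\lambda=1$ in Hilbert space. □

**Proof of Lemma 7.** Put $u_i=\min(\|X_i-x\|/h,1)$. Fix $\varepsilon=2^{-j}\ge1/n$. We construct at most $\exp\{C(1+M(\varepsilon))\ln n\}$ predictable sequences such that, for every $(x,h)$, one of them satisfies
$$u_i\le v_i^j\le u_i+5\varepsilon\qquad(i\le n).\tag{8}$$

Choose an integer power $h'$ of $1+\varepsilon$ with $h'\le h<(1+\varepsilon)h'$. There are at most $Cn^2$ possibilities. Round $X_i$ to the first point $z_i$ of a fixed dense sequence within $\varepsilon h'$ of it, and set $u_i'(x)=\min(\|z_i-x\|/h',1)$. Then
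$$u_i-\varepsilon\le u_i'(x)\le u_i+2\varepsilon.$$

Define the *rank* of $V\subset\mathcal F$ as the largest depth of an $\varepsilon$-split tree with leaves in $V/h'$, the empty set having rank $-1$. Start with $V=\mathcal F$. At time $i$, partition $V$ into the sets
$$V_l=\{x'\in V:l\varepsilon\le u_i'(x')<(l+1)\varepsilon\}.$$
Two nonempty parts $V_l$ and $V_{l'}$ with $l'\ge l+2$ cannot both have the rank of $V$. Otherwise their trees could be joined at the node $z_i/h'$ with threshold $l'\varepsilon$. So there is an index $\hat l$, chosen by a fixed rule from $V$ and $z_i$, such that every nonempty part other than $V_{\hat l}$ and $V_{\hat l+1}$ has smaller rank.

If $x$ lies in one of these two parts, output $l_i=\hat l$ and keep $V$. Otherwise output the index $l_i$ of its part, record $(i,l_i)$, and replace $V$ by that part. In both cases $l_i\varepsilon\le u_i'(x)<(l_i+2)\varepsilon$, so $v_i^j=(l_i+3)\varepsilon$ satisfies (8).

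There are at most $M(\varepsilon)$ records, and hence at most $(3n^2)^{M(\varepsilon)}$ possible lists of records. Each fixed list, together with $h'$, produces a predictable sequence without reference to $x$. This proves the claim.

Set $v_i^0=1$ and write
$$K(u_i)=\big[K(u_i)-K(v_i^J)\big]+\sum_{j=1}^J\big[K(v_i^j)-K(v_i^{j-1})\big].$$
By (8), every bracket vanishes when $\|X_i-x\|\ge h$. The first bracket thus contributes at most $C2^{-J}N$ to $|\Delta_n|$. The $j$th increment is bounded by $10\,\mathrm{Lip}(K)2^{-j}$.

For every pair of sequences at levels $j$ and $j-1$, truncate the increment at this bound, multiply it by $B_i$, and apply Lemma 1 with $\Lambda_j=C(1+M(2^{-j}))\ln n$. Since $M$ is nonincreasing in $\varepsilon$, a union bound over all pairs and all $j\le\log_2n$ leaves an exceptional probability of at most $n^{-2}$.

For the pair belonging to $(x,h)$, the truncation has no effect and at most $N$ weights are nonzero. Its contribution is therefore at most $C2^{-j}\sqrt{N\Lambda_j}$. Summing over $j$ completes the proof. □
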